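# Dequantized Sampling at Quartic Cost for Every Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for low-rank regression sample from the solution in time linear in the Frobenius condition number $\kappa$ and polylogarithmic in the inverse error $1/\varepsilon$. Classical algorithms need quartic time in $\kappa$ at constant error, and the known general algorithms pay a further polynomial in $1/\varepsilon$. In this paper we determine the classical cost jointly in the two parameters. Given length-square access to rows and columns, it is $\tilde\Theta(\kappa^4)$ in expectation, with only polylogarithmic dependence on $1/\varepsilon$, and $\tilde\Theta(\kappa^4/\varepsilon)$ in the worst case. The same algorithm samples from a degree-$d$ singular value transformation in expected time $\tilde O(d^4\|A\|_F^4)$, improving on $\tilde O(d^{11}\|A\|_F^4/\varepsilon^2)$.

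## 1 Introduction

Since Tang's algorithm for recommendation systems [Tan19], dequantization has become the standard test of quantum speedups for learning from low-rank data. A classical algorithm receives length-square sampling access in place of quantum state preparation, and must solve the same problem in time nearly independent of the dimension. At fixed accuracy and condition number the outcome is now understood: the gap in the Frobenius norm is quartic [SM22, BT24, CHKO26].

Much less is known at high accuracy. Quantum algorithms sample with error $\varepsilon$ at cost $\mathrm{polylog}(1/\varepsilon)$, while their classical counterparts pay $\mathrm{poly}(1/\varepsilon)$. Chia et al. [CGL+22, Section 1.6] list this gap among their open questions. Bakshi and Tang [BT24] observe that it gives no exponential speedup for estimation, and leave the possibility open for sampling. It has therefore been unclear whether demanding accurate samples makes the quantum speedup exponential, or even larger than quartic.

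In this paper we show that in expected time the speedup remains quartic at every precision. We also determine the price of a worst-case time bound.

Formally, let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\sigma>0$. The target $x\ne0$ is one of

$$x=A^+b\qquad\text{or}\qquad x=(A^\top A+\sigma^2I)^{-1}A^\top b .$$

In the first case (least squares) all nonzero singular values of $A$ are at least $\sigma$. The second case (ridge regression) has no such assumption. An *$\varepsilon$-sample* from $x$ is a random index whose law is within total variation distance $\varepsilon$ of $\mathcal D_x(j)=x_j^2/\|x\|^2$. We are given a number $R$ with

$$R^2\ge\|x\|^2+\|b-Ax\|^2/\sigma^2 ,$$

and the choice $R=\|b\|/\sigma$ is always valid. The parameters of the problem are

$$\kappa=\max\{1,\|A\|_F/\sigma\},\qquad \Phi=R^2/\|x\|^2 .$$

*Flow-Sample*: Our sampler (Algorithm 2) has the following guarantee.

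**Theorem 1.1 (Informal).** *Flow-Sample returns an $\varepsilon$-sample from $x$ in expected time $\tilde O(\kappa^4\Phi)$. It can be made to run in worst-case time $\tilde O(\kappa^4\Phi/\varepsilon)$.*

The precise version is Theorem 5.1. The bound has no additional dependence on $\|A\|/\sigma$. The method also applies to the singular value transformation of [GSLW19], whose quantum cost is $\tilde O(d\|A\|_F)$ at constant output norm.

**Theorem 1.2 (Informal).** *Let $\|A\|=1/2$ and let $p$ be an even or odd polynomial of degree $d$, bounded by $1$ on $[-1,1]$. Flow-Sample returns an $\varepsilon$-sample from $p(A)b$ in expected time $\tilde O\big(d^4\|A\|_F^4\|b\|^2/\|p(A)b\|^2\big)$.*

The precise version is Theorem 5.2.

*Lower Bounds*: Both running times for regression are optimal in all three parameters at once, as we prove in Theorem 6.1.

**Theorem 1.3 (Informal).** *Drawing an $\varepsilon$-sample from $A^+b$ requires $\tilde\Omega(\kappa^4\Phi)$ queries in expectation and $\tilde\Omega(\kappa^4\Phi/\varepsilon)$ queries in the worst case, even when $\|A\|/\sigma\le6$.*

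### 1.1 Overview of Techniques

*Flow-Estimate*: We express the target as a block of the solution $v$ of a linear evolution with a skew-symmetric generator $K$. Let $F$ bound $\|K\|_F^2$. For regression, $F=\tilde O(\kappa^2)$. Replacing each occurrence of a matrix in a linear recursion by a fresh one-sample estimate preserves the mean, as in the inverse Hessian estimator of [ABH17]. We do this in continuous time, with $\tilde O(F)$ sampled columns and total cost $\tilde O(F^2)$.

The difficulty is that high-precision sampling needs control of every coordinate, including rare ones. Let $\omega_j^2$ be the length-square probability of coordinate $j$. The a priori bound on that coordinate is $O(\sqrt F\omega_j)$, and rejection sampling with this bound takes $F$ trials, for a total cost of $\kappa^6$. Our estimator has error at most $\omega_j/2$ in all coordinates, at the original cost $\tilde O(F^2)$. It has three ingredients.

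1. Columns are sampled according to the squared entries of the current iterate, a rule also used in [CHW12].
2. These entries are expensive to compute, so we draw the rejection threshold first and estimate the entry only as accurately as the threshold requires. This is in the spirit of squeeze methods [Dev86], and uses the median-of-means inner product estimator of [Tan19].
3. Unusually large entries of $K$ are removed from the sampled columns. Their contribution is restored by a short backward random walk of von Neumann–Ulam type [FL50]. Dividing a sum between two samplers in this way is a form of multiple importance sampling [VG95].

*Flow-Sample*: A bounded estimate of $v_j$ gives a random sign with mean $\mu$ proportional to $v_j$. Rejection sampling needs a coin with probability $\mu^2$. No exact construction exists [KO94], and this is a known source of quantum advantage [DJR15]. Two random walks, however, produce such a coin to error $\delta$ from $O(\log(1/\delta))$ signs in expectation.

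### 1.2 Comparison with Related Work

*Dequantized Algorithms*: The framework of [CGL+22] simulates the singular value transformation with polynomial overhead, and [BT24] reduce the exponents. For regression, [GST22] obtain a sixth power of the Frobenius norm, and [SM22, BT24, Che+25] obtain a fourth power. These algorithms construct one approximate solution and sample from it, so the sampling error is tied to the Euclidean error of that solution. Logarithmic dependence on $1/\varepsilon$ is known for row-sparse matrices [SM22]. We assume no sparsity.

| Problem | Algorithm | Time, up to logarithms |
|---|---|---|
| Regression | Quantum [CGJ19] | $\kappa$ |
| | [SM22, BT24, Che+25] | $\kappa^4\,\mathrm{poly}(\lVert A\rVert/\sigma,1/\varepsilon)$ |
| | Theorem 5.1 | $\kappa^4$ expected, $\kappa^4/\varepsilon$ worst case |
| Degree-$d$ transformation | Quantum [GSLW19] | $d\lVert A\rVert_F$ |
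| | [CGL+22] | $d^{22}\lVert A\rVert_F^6/\varepsilon^6$ |
| | [BT24] | $d^{11}\lVert A\rVert_F^4/\varepsilon^2$ |
| | Theorem 5.2 | $d^4\lVert A\rVert_F^4$ expected |

Table 1: Running times for $\|A\|=\Theta(1)$, omitting factors that depend on the norm of the output.

*Lower Bounds*: Mande and Shao [MS24] prove a bound of $\tilde\Omega(\kappa^2)$ using a Hadamard matrix, which also appears in our construction. Chakrabarti, Herman, Kim and Ozgul [CHKO26] show that the quartic gap is tight at fixed condition number and accuracy. The contribution of Theorem 6.1 is that the quartic term multiplies both $\Phi$ and the cost of precision.

### 1.3 Discussion

We assume sampling access to both $A$ and $A^\top$. These coincide for symmetric matrices, and both are available after linear-time preprocessing, which is the setting of [BT24]. We make no claim for row access alone. Our results concern one sample, and we leave open the amortized cost of many independent high-precision samples. Constants and logarithms have not been optimized.

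### 1.4 Organization of the Paper

Section 2 gives the model and the flow problem. Section 3 presents the estimator and Section 4 the sampler. Section 5 applies them to regression and singular value transformation. Section 6 proves the lower bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $K_i$ for row $i$ of $K$. A tilde hides factors polylogarithmic in the dimensions, in $1/\varepsilon$, and in the parameters of the bound. Real arithmetic, standard scalar functions and uniform random draws have unit cost.

Access $\mathrm{SQ}(y)$ to a vector allows us to read an entry, read $\|y\|$, or sample from $\mathcal D_y$, each at unit cost. Access $\mathrm{SQ}(A)$ to a matrix consists of $\mathrm{SQ}$ access to every row and to the vector of row norms. We are given $\mathrm{SQ}(A)$, $\mathrm{SQ}(A^\top)$ and $\mathrm{SQ}(b)$.

For unit vectors $x,y$, Cauchy–Schwarz gives $\frac12\sum_j|x_j^2-y_j^2|\le\frac12\|x-y\|\|x+y\|$, which is the sine of their angle. Hence for all nonzero $x,y$,

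$$\mathrm{TV}(\mathcal D_x,\mathcal D_y)\le\|x-y\|/\|x\|. \tag{1}$$

*Martingale Concentration*: We use the following form of Bernstein's inequality.

**Theorem 2.1** ([vdG95, Lemma 2.1]). *Let $Q_t$ be a square-integrable martingale with $Q_0=0$, jumps bounded by $h$ in absolute value, and predictable variation $\langle Q\rangle_t$. For $a,\Sigma>0$,*

$$\Pr\big(Q_t\ge a\text{ and }\langle Q\rangle_t\le\Sigma\text{ for some }t\big)\le\exp\Big(-\frac{a^2}{2(ah+\Sigma)}\Big).$$

### 2.1 The Flow Problem

Let $K\in\mathbb R^{N\times N}$ be nonzero and skew-symmetric, and let $f\in\mathbb R^N$ be nonzero. Let $\alpha:[0,1]\to\mathbb R$ be a measurable function that can be evaluated at unit cost. Define $v$ on $[0,1]$ by

$$v(t)=\alpha(t)f+\int_0^tKv(r)\,dr. \tag{2}$$

*Assumptions*: We have $\mathrm{SQ}(K)$, $\mathrm{SQ}(f)$, and a number $F\ge1$ such that for all $t$,

$$\|K\|_F^2\le F,\qquad\|\alpha(t)f\|^2\le F,\qquad\|v(t)\|\le1. \tag{3}$$

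Define $\omega_i\ge0$ by

$$\omega_i^2=\frac12\Big(\frac{\|K_i\|^2}{\|K\|_F^2}+\frac{f_i^2}{\|f\|^2}\Big).$$

The numbers $\omega_i^2$ form a distribution that we can evaluate and sample. If $\omega_i=0$, then row $i$, column $i$ and $v_i$ all vanish, so we discard that index. Row $i$ and column $i$ of $K$ have the same norm, and (2) and (3) give

$$\|K_i\|\le\sqrt{2F}\,\omega_i,\qquad|v_i(t)|\le2\sqrt{2F}\,\omega_i. \tag{4}$$

## 3 Flow-Estimate: An Entrywise Estimator

### 3.1 Representation of the Estimate

Fix $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_0\ge416$. Set

$$L=\ln(2NF/\delta),\qquad\eta=\frac1{C_0L},\qquad\theta=\frac F\eta,\qquad s=\frac F{\eta^2}.$$

Let $\bar w$ be the least power of two with $\bar w\ge\sqrt F$. For an index $i$ and a *width* $\rho\ge\omega_i$, define the truncated column $g(i,\rho)\in\mathbb R^N$ by

$$g_j(i,\rho)=\frac{K_{ji}}{s\rho}\,\mathbf 1\{|K_{ji}|\le\theta\omega_j\rho\}.$$

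Thus $|g_j(i,\rho)|\le\eta\omega_j$.

The state consists of a list of triples $(i_a,\rho_a,c_a)$, $a=1,\dots,M$, with $|c_a|\le4$, and a vector $J$. Initially the list is empty and $J=0$. At time $t$ the state represents

$$Y(t)=\alpha(t)f+\sum_{a\le M}c_a\,g(i_a,\rho_a),\qquad V(t)=Y(t)+J(t).$$

We call the list *regular* if $M\le52s$ and $\sum_ag_j(i_a,\rho_a)^2\le\omega_j^2$ for every $j$. Every prefix of a regular list is regular.

### 3.2 Algorithm

The following procedure finds the order of magnitude of $Y_i(t)$, beginning with the cheapest tests.

> **Procedure Width$(i)$**
>
> For $w=\bar w,\bar w/2,\dots,2$:
> 1. Let $\hat Y$ be the median of $\lceil1/\eta\rceil$ averages, each of $\lceil2^{14}s/w^2\rceil$ independent draws of $\alpha(t)f_i+Mc_ag_i(i_a,\rho_a)$ with $a$ uniform in $[M]$. If $M=0$, let $\hat Y=\alpha(t)f_i$.
> 2. If $|\hat Y|\ge w\omega_i$, return $\rho=w\omega_i$.
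>
> Return $\rho=\omega_i$.

An estimate at level $w$ costs $O(s/(\eta w^2))$. If the list is regular, one draw has mean $Y_i$ and variance at most $52s\cdot16\omega_i^2$. By Chebyshev's inequality, each average errs by more than $w\omega_i/2$ with probability at most $1/4$. Hoeffding's inequality then gives

$$\Pr\big(|\hat Y-Y_i|>w\omega_i/2\big)\le e^{-1/(8\eta)}. \tag{5}$$

Below, $\mathrm{clip}$ is projection onto $[-4,4]$. Each event has its own independent randomness. An event at time $t$ uses $\alpha(t)$ and the state produced by earlier events.

> **Algorithm 1: Flow-Estimate$(\delta)$**
>
> Run the following independent Poisson clocks on $[0,1]$.
>
> *Column events*, at rate $s\bar w^2$. Draw $i$ with probability $\omega_i^2$ and $U$ uniformly from $[0,\bar w^2]$. Let $\rho=\mathrm{Width}(i)$. If $\rho^2\ge U\omega_i^2$, append $(i,\rho,\mathrm{clip}(V_i/\rho))$ to the list.
>
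> *Row events*, at rate $1$ for each $j$ with $K_j\ne0$. Draw a target $i\sim\mathcal D_{K_j}$ and let $\rho=\mathrm{Width}(i)$. If $|K_{ji}|>\theta\omega_j\rho$, add $\|K_j\|^2\rho\,\mathrm{clip}(V_i/\rho)/K_{ji}$ to $J_j$.
>
> Return $X=V(1)$, represented implicitly.

By (4), a row event changes $J_j$ by at most $8\eta\omega_j$. We implement the algorithm with three rules, of which the first two do not affect the output.

*Early Exit*: In a column event, stop Width as soon as $w^2<U$, since nothing can then be appended.

*Lazy Rows*: Simulate only the column events in time order, recording when each triple is appended. To evaluate $V_i(t)$, compute $Y_i(t)$ from the list and process the row events of $i$ before time $t$. A row event at time $r$ with target $i'$ uses the prefix of the list at time $r$ and a recursive evaluation of $V_{i'}(r)$. Row events are generated when first needed, and their outcomes are remembered.

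*Aborting*: If the list exceeds length $52s$, or one evaluation reaches more than $1/(8\eta)$ distinct row events, abort and report zero.

### 3.3 Main Theorem

**Theorem 3.1.** *Under (3), Algorithm 1 runs in expected time $O(F^2L^6)$, after which any entry of $X$ can be computed in expected time $O(FL^4)$. There is a random vector $Z$ with*

$$\mathbb EZ=v(1),\qquad\operatorname{Var}Z_j\le\omega_j^2\quad\text{for all }j,$$

*such that with probability at least $1-\delta$,*

$$X=Z\qquad\text{and}\qquad|X_j-v_j(1)|\le\omega_j/2\quad\text{for all }j.$$

For the analysis we define an *ideal process* on the same randomness. It processes all events, never aborts, and projects every estimate $\hat Y$ onto $[Y_i-w\omega_i/2,\,Y_i+w\omega_i/2]$. Let $P_t(\rho\mid i)$ be the law of its Width procedure given the state at time $t$, and put

$$\Lambda(t)=\sum_{i,\rho}\rho^2P_t(\rho\mid i).$$

The pair $(i,\rho)$ is appended at rate $s\rho^2P_t(\rho\mid i)$. Column events account for the entries with $|K_{ji}|\le\theta\omega_j\rho$, and row events for the others. Adding their contributions, the drift of $V_j-\alpha f_j$ is

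$$\Delta_j(t)=\sum_{i,\rho}K_{ji}\,P_t(\rho\mid i)\,\rho\,\mathrm{clip}(V_i/\rho). \tag{6}$$

In particular, $\Delta=KV$ whenever no possible width causes clipping. The jumps and their rates are bounded, so

$$\xi(t)=V(t)-\alpha(t)f-\int_0^t\Delta(r)\,dr$$

is a square-integrable martingale. Define

$$z(t)=\int_{(0,t]}e^{(t-r)K}\,d\xi(r),\qquad Z=v(1)+z(1).$$

Then $z(t)=\xi(t)+\int_0^tKz(r)\,dr$. The theorem follows from two lemmas.

**Lemma 3.2.** *Fix $j$ and a deterministic measurable $u:[0,1]\to[0,1]$, and let $\phi(r)=e^{u(r)K^\top}e_j$. The martingale $\int_{(0,t]}\langle\phi(r),d\xi(r)\rangle$ has jumps at most $8\eta\omega_j$ in absolute value and predictable variation at most $416\eta^2\omega_j^2$.*

**Lemma 3.3.** *There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which the ideal process satisfies the following at all times.*

*(a) Every evaluation reaches at most $1/(8\eta)$ distinct row events.*

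*(b) $V=v+z$, and $|z_j|\le\omega_j/2$ for all $j$.*

*(c) $|V_i|\le4\rho$ whenever $P_t(\rho\mid i)>0$, and $1\le\Lambda(t)\le26$.*

*(d) The list is regular.*

*Proof of Theorem 3.1.* Lemma 3.2 with $u(r)=1-r$ gives the mean and variance of $Z$.

By (5), the expected number of estimates that the ideal process alters while its list is regular is at most

$$(s\bar w^2+N)\log_2(\bar w)\,e^{-1/(8\eta)}\le\delta/2.$$

Suppose that there is no such estimate and that $\mathcal G$ holds. By (a) and (d), the algorithm then agrees with the ideal process and does not abort. Part (b) gives the claims about $X$.

For the running time, a call to Width costs $O(s/\eta)$ and computing an entry of $Y$ costs $O(s)$. These dominate the dictionary operations. By the aborting rule, an evaluation of $V_i$ costs $O(s/\eta^2)=O(FL^4)$. Each appended triple needs one evaluation, for a total of $O(s^2/\eta^2)$.

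With early exit, the call to Width in a column event costs $O\big(s/(\eta\max\{U,1\})\big)$, and

$$\mathbb E\frac1{\max\{U,1\}}=\frac{1+2\ln\bar w}{\bar w^2}.$$

There are $s\bar w^2$ column events in expectation, so these calls cost $O(s^2L/\eta)$. Both totals are $O(F^2L^6)$. ∎

We now prove the two lemmas.

*Proof of Lemma 3.2.* Fix a time and write $\phi=e_j+\psi$, where $\psi=\int_0^ue^{rK^\top}K^\top e_j\,dr$. The matrices $e^{rK^\top}$ are orthogonal and commute with $K^\top$. Therefore

$$\|\phi\|=1,\qquad\|\psi\|\le\|K_j\|,\qquad\|K^\top\phi\|=\|K_j\|\le\sqrt{2F}\,\omega_j. \tag{7}$$

Let $S_{li}=|K_{li}|\,\mathbf 1\{|K_{li}|>\theta\omega_l\omega_i\}$. This matrix is symmetric and nonnegative, and

$$\sum_iS_{li}\,\omega_i\le\frac{\|K_l\|^2}{\theta\omega_l}\le2\eta\,\omega_l .$$

By the Schur test, $\|S\|\le2\eta\le1$.

*Column events.* We have $\|g(i,\rho)\|\le\sqrt{2F}/s$, by (4) and $\rho\ge\omega_i$. A jump is therefore at most

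$$4\big(|g_j|+\|\psi\|\|g\|\big)\le4(\eta+2\eta^2)\omega_j\le8\eta\omega_j .$$

Every entry removed from column $i$ lies in the support of $S$. With $|\psi|$ the entrywise absolute value, this gives

$$s\rho\,|\langle\phi,g(i,\rho)\rangle|\le|(K^\top\phi)_i|+|K_{ji}|+(S|\psi|)_i .$$

The right side does not depend on $\rho$. As a vector indexed by $i$, it has norm at most $3\|K_j\|$ by (7). Hence column events contribute predictable variation at rate at most

$$\sum_{i,\rho}s\rho^2P_t(\rho\mid i)\cdot16\langle\phi,g(i,\rho)\rangle^2\le\frac{16\cdot9\|K_j\|^2}s\le288\eta^2\omega_j^2 .$$

*Row events.* An event in row $l$ causes a jump of at most $8\eta\,\omega_l|\phi_l|$. The jump can be nonzero only if, for some $i$,

$$\theta\omega_l\omega_i<|K_{li}|\le\sqrt{2F}\,\omega_i ,$$

which forces $\omega_l<\sqrt{2F}/\theta$. Summing over such rows $l\ne j$,

$$\sum_l\omega_l^2\phi_l^2\le\frac{2F}{\theta^2}\|\psi\|^2\le4\eta^2\omega_j^2\le\omega_j^2 .$$

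Also $\omega_j^2\phi_j^2\le\omega_j^2$. So each jump is at most $8\eta\omega_j$. Since each row has rate one, row events contribute predictable variation at rate at most $128\eta^2\omega_j^2$. Integrating both rates over $[0,1]$ proves the lemma. ∎

*Proof of Lemma 3.3.* *Part (a).* The row events reachable from an index depend only on the times and targets of row events. Explore them backward from time $1$, starting with one active index. Each active index produces events at rate at most one, and each event activates at most one new index. The number of events is thus stochastically dominated by the number of births of a rate-one Yule process in unit time. That number is at least $k$ with probability $(1-1/e)^k$.

By a union bound, (a) fails with probability at most $N(1-1/e)^{1/(8\eta)}$. When (a) holds, each row has at most $1/(8\eta)$ events, so

$$|J_j(t)|\le\omega_j\quad\text{for all }j,t. \tag{8}$$

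*Part (b).* Take a grid of $O(F)$ times with spacing at most $1/(4F)$. Apply Lemma 3.2 and Theorem 2.1 with $u=0$, and with $u(r)=\max\{t'-r,0\}$ for each grid time $t'$. Except with probability $O(NF)e^{-1/(256\eta)}$, for every $j$,

$$\sup_t|\xi_j(t)|\le\omega_j/8,\qquad|z_j(t')|\le\omega_j/8\quad\text{at all grid times }t'.$$

Integration by parts gives $z-\xi=Kh$, where $h(t)=\int_0^te^{(t-r)K}\xi(r)\,dr$. We have $h'=\xi+Kh$ almost everywhere and $\|\xi\|\le1/8$, so $\|h'\|\le(1+\sqrt F)/8$. By (4), $z_j-\xi_j$ is Lipschitz with constant at most $F\omega_j/2$. Comparing any time with a neighboring grid time gives $|z_j(t)|\le\omega_j/2$.

We next claim that

$$\text{if }|V_i-v_i|\le\omega_i\text{ for all }i,\text{ then }|V_i|\le4\rho\text{ for all }i\text{ and all possible widths }\rho. \tag{9}$$

If $\rho=\bar w\omega_i$, this follows from (4). If $\rho=w\omega_i$ with $w<\bar w$, then the test at level $2w$ failed. In the ideal process this implies $|Y_i|\le3\rho$, and (8) gives $|V_i|\le4\rho$.

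Now consider

$$D(t)=V(t)-v(t)-z(t)=\int_0^t\big(\Delta-Kv-Kz\big)\,dr .$$

This function is continuous and $D(0)=0$. Whenever $|D_i|\le\omega_i/2$ for all $i$, (9) and (6) show that the integrand equals $KD$. Let $t^*$ be the largest time such that $D=0$ on $[0,t^*]$. If $t^*<1$, then $D$ solves $D'=KD$ on a short interval after $t^*$, and so vanishes there too. This is a contradiction, so $D\equiv0$.

*Part (c).* The first claim follows from (b) and (9). In the ideal process, $\omega_i\le\rho\le\max\{\omega_i,2|Y_i|\}$. Moreover $\|Y\|\le\|v\|+\|z\|+\|J\|\le5/2$. Hence $1\le\Lambda\le1+4\|Y\|^2\le26$.

*Part (d).* The length of the list is a counting process with rate $s\Lambda(t)$. By Theorem 2.1, the probability that (c) holds and the length exceeds $52s$ is at most $e^{-6s}$.

The process $\sum_ag_j(i_a,\rho_a)^2$ has jumps at most $\eta^2\omega_j^2$ and compensator at most $\|K_j\|^2/s\le2\eta^2\omega_j^2$. After compensation, its predictable variation is at most $2\eta^4\omega_j^4$. By Theorem 2.1 with $a=\omega_j^2/2$, the process exceeds $\omega_j^2$ with probability at most $e^{-1/(8\eta^2)}$. We take a union bound over $j$.

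For $C_0$ large enough, all the failure probabilities sum to at most $\delta/2$. ∎

## 4 Flow-Sample: From Estimates to Samples

Let $\mathcal B\subseteq[N]$ be a set of coordinates whose membership can be tested at unit cost. We sample from $v_{\mathcal B}$, the restriction of $v(1)$ to $\mathcal B$. The acceptance step uses the following lemma, proved in Appendix A.

**Lemma 4.1.** *Given independent signs with unknown common mean $\mu$, and $\delta\in(0,1/2)$, there is a procedure that accepts with probability within $2\delta$ of $\mu^2$. It uses $O(\ln(1/\delta))$ signs and operations in expectation.*

> **Algorithm 2: Flow-Sample$(\varepsilon)$**
>
> For $k=1,2,\dots$, perform the following trial with $\delta=(\varepsilon/(20k^2))^2$.
> 1. Run Flow-Estimate$(\delta)$. If it aborts, the trial fails.
> 2. Using its final state, repeatedly draw $j$ with probability $\omega_j^2$, $U$ uniformly from $[0,\bar w^2]$, and $\rho=\mathrm{Width}(j)$, until $\rho^2\ge U\omega_j^2$.
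> 3. Run the procedure of Lemma 4.1. To supply each sign, compute $X_j$ from a fresh run of Flow-Estimate$(\delta)$, project $X_j/(5\rho)$ onto $[-1,1]$, and draw a sign with that mean.
> 4. If the procedure accepts and $j\in\mathcal B$, return $j$. Otherwise the trial fails.

**Theorem 4.2.** *Assume (3), let $\varepsilon\in(0,1)$, and let $\gamma=\|v_{\mathcal B}\|>0$. Without knowing $\gamma$, Algorithm 2 returns an $\varepsilon$-sample from $v_{\mathcal B}$ in expected time*

$$O\Big(\frac{F^2}{\gamma^2}\ln^7\frac{2NF}{\varepsilon\gamma}\Big).$$

*Proof.* Write $v=v(1)$ and consider one trial. Replace steps 1 and 2 by their ideal versions, and let the trial fail outside $\mathcal G$. For step 1 this changes the law of the outcome by at most $\delta$ in total variation, by the proof of Theorem 3.1. Step 2 makes at most $\bar w^2$ attempts in expectation, so by (5) it adds at most $\delta$.

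Given the state, the ideal step 2 selects $(j,\rho)$ with probability $\rho^2P_1(\rho\mid j)/\Lambda(1)$. By Lemma 3.3,

$$|v_j|\le4\rho+\omega_j/2\le4.5\rho .$$

Consider a fresh run in step 3. Outside an event $\mathcal E$ of probability at most $\delta$, we have $X_j=Z_j$ and $|X_j|\le5\rho$, so the projection has no effect. The mean $\mu$ of the signs therefore satisfies

$$\Big|\mu-\frac{v_j}{5\rho}\Big|\le\mathbb E\Big[\Big(2+\frac{|Z_j-v_j|}{5\rho}\Big)\mathbf 1_{\mathcal E}\Big]\le2\delta+\frac{\sqrt\delta}5\le3\sqrt\delta .$$

By Lemma 4.1, the acceptance probability is within $8\sqrt\delta$ of $v_j^2/(25\rho^2)$. If it were exactly this value, the factors $\rho^2$ would cancel, and the trial would return each $j\in\mathcal B$ with probability

$$a\,v_j^2,\qquad\text{where }a=\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}{25\Lambda(1)}\Big]\ge\frac1{1300}. \tag{10}$$

Thus trial $k$ is within total variation $10\sqrt\delta=\varepsilon/(2k^2)$ of a trial of the form (10). In an independent sequence of such trials, the first success has law exactly $\mathcal D_{v_{\mathcal B}}$, even though $a$ may depend on $k$. Since $\sum_k\varepsilon/(2k^2)<\varepsilon$, the output is an $\varepsilon$-sample.

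*Running Time Analysis*: Step 2 costs $O(\bar w^2s/\eta)$ in expectation. Step 3 makes $O(L)$ fresh runs in expectation. By Wald's identity, trial $k$ has expected cost $O(F^2\ln^7(2NFk/\varepsilon))$. For $k\ge37/\gamma$ it succeeds with probability at least $\gamma^2/2600$. The trials are independent, so summing the cost of each trial times the probability of reaching it gives the bound. ∎

## 5 Regression and Singular Value Transformation

We reduce both problems to (2) by writing the target as a combination of sines or cosines, as is done for quantum linear systems in [CKS17].

Let $u_1,\dots,u_m$ be an orthonormal basis of left singular vectors of $A$, with singular values $\sigma_l\ge0$, and let $\beta_l=\langle u_l,b\rangle$. Let $y_l$ be the corresponding right singular vector, with $y_l=0$ if $\sigma_l=0$. Put

$$B=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix},\qquad f=\begin{pmatrix}0\\b\end{pmatrix},\qquad\text{so that}\qquad e^{rB}f=\sum_l\beta_l\begin{pmatrix}\sin(\sigma_lr)\,y_l\\\cos(\sigma_lr)\,u_l\end{pmatrix}.$$

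Our input provides $\mathrm{SQ}(B)$ and $\mathrm{SQ}(f)$. Given a finite signed measure $\nu$ on $[0,\tau]$, set

$$K=\tau B,\qquad r_t=\tau(1-t),\qquad\alpha(t)=\nu([r_t,\tau]).$$

The solution of (2) is $v(t)=\int_{[r_t,\tau]}e^{(r-r_t)B}f\,d\nu(r)$. This is immediate for a point mass and follows in general by linearity. Consequently

$$\|v(t)\|^2=\sum_l\beta_l^2\,\Big|\int_{[r_t,\tau]}e^{\mathrm i\sigma_lr}\,d\nu(r)\Big|^2, \tag{11}$$

and the two blocks of $v(1)$ are

$$\sum_l\beta_l\,y_l\int\sin(\sigma_lr)\,d\nu(r)\qquad\text{and}\qquad\sum_l\beta_l\,u_l\int\cos(\sigma_lr)\,d\nu(r). \tag{12}$$

### 5.1 Regression

**Theorem 5.1.** *For least squares and for ridge regression, given $\sigma$, $R$ and $\varepsilon\in(0,1)$, an $\varepsilon$-sample from $x$ can be drawn in expected time $\tilde O(\kappa^4R^2/\|x\|^2)$. Given also a number $\Phi\ge R^2/\|x\|^2$, it can be drawn in worst-case time $\tilde O(\kappa^4\Phi/\varepsilon)$.*

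*Proof.* Let $\ell=\ln(10/\varepsilon)$ and $\tau=2\ell/\sigma$. We take $d\nu=\varphi(r)\,dr$ on $[0,\tau]$, for a nonincreasing function $\varphi:[0,\infty)\to[0,1]$. On any interval $[r,r']$, such a function is a mixture of indicators of initial subintervals, with total weight $\varphi(r)$. Hence for $\sigma_l>0$,

$$\Big|\int_r^{r'}\varphi(t)e^{\mathrm i\sigma_lt}\,dt\Big|\le\frac{2\varphi(r)}{\sigma_l}. \tag{13}$$

*Least squares.* Let $\varphi(r)=\Pr(|G|>r)$, where $G$ is a centered Gaussian of variance $2\ell/\sigma^2$. For $\sigma_l\ge\sigma$,

$$\int_0^\infty\varphi(r)\sin(\sigma_lr)\,dr=\frac{1-\mathbb E\cos(\sigma_lG)}{\sigma_l}=\frac{1-e^{-\ell\sigma_l^2/\sigma^2}}{\sigma_l}.$$

Since $\varphi(\tau)\le2e^{-\ell}$, (13) shows that truncation at $\tau$ changes this by at most $4e^{-\ell}/\sigma_l$. The first block in (12) is therefore within $5e^{-\ell}\|x\|$ of $x$. In (11), use (13) when $\sigma_l>0$ and the bound $\tau$ when $\sigma_l=0$. This gives

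$$\|v(t)\|^2\le4\|x\|^2+\tau^2\|b-Ax\|^2\le4\ell^2R^2 .$$

*Ridge regression.* Let $\varphi(r)=e^{-\sigma r}$. Then $\int_0^\infty\varphi(r)\sin(\sigma_lr)\,dr=\sigma_l/(\sigma^2+\sigma_l^2)$. For $\sigma_l>0$, we bound the tail beyond $\tau$ both by direct integration and by $|\sin(\sigma_lr)|\le\sigma_lr$. It is at most

$$(1+2\ell)e^{-2\ell}\min\Big\{\frac{\sigma_l}{\sigma^2},\frac1{\sigma_l}\Big\}\le5e^{-\ell}\frac{\sigma_l}{\sigma^2+\sigma_l^2}.$$

Again the first block is within $5e^{-\ell}\|x\|$ of $x$. Direct integration in (11) gives

$$\|v(t)\|^2\le4\sum_l\frac{\beta_l^2}{\sigma^2+\sigma_l^2}=4\Big(\|x\|^2+\frac{\|b-Ax\|^2}{\sigma^2}\Big)\le4\ell^2R^2 .$$

*Sampling.* In both cases divide $\nu$ by $2\ell R$, so that $\|v(t)\|\le1$ and $|\alpha(t)|\le1/(\sigma R)$. We have

$$\|b\|\le\|Ax\|+\|b-Ax\|\le(\|A\|_F+\sigma)R,$$

so $\|\alpha(t)f\|\le2\kappa$. Thus (3) holds with $F=8\ell^2\kappa^2$.

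The first block of $v(1)$ is within relative error $5e^{-\ell}=\varepsilon/2$ of $x/(2\ell R)$. Theorem 4.2 with error $\varepsilon/2$, together with (1), proves the expected time bound.

For the worst-case bound, let $T=\tilde O(\kappa^4\Phi)$ bound the expected time to draw an $(\varepsilon/2)$-sample. Stop at time $2T/\varepsilon$ and return an arbitrary index if the run is unfinished. By Markov's inequality this adds at most $\varepsilon/2$ to the error. ∎

### 5.2 Singular Value Transformation

We write $p(A)b$ for $\sum_lp(\sigma_l)\beta_ly_l$ when $p$ is odd, and for $\sum_lp(\sigma_l)\beta_lu_l$ when $p$ is even.

**Theorem 5.2.** *Let $0<\|A\|\le1/2$. Let $p$ be a real even or odd polynomial of degree $d\ge1$, with $|p|\le1$ on $[-1,1]$. Given $0<\gamma\le\|p(A)b\|/\|b\|$, an $\varepsilon$-sample from $p(A)b$ can be drawn in expected time*

$$\tilde O\big(d^2+(1+d\|A\|_F)^4/\gamma^2\big).$$

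*Proof.* We use the arcsine substitution of [AGGW17]. Let $h$ be the degree-$k$ Taylor polynomial of $\frac2\pi\arcsin$. The Taylor coefficients of this function are nonnegative and sum to one. So $|h|\le1$ on $[-1,1]$, and

$$|h(\sin(\pi t/2))-t|\le2^{-k/2}\qquad\text{for }|t|\le1/2 .$$

Then $q(\vartheta)=p(h(\sin\vartheta))$ is a trigonometric polynomial of degree at most $D=dk$. It is bounded by one and has the parity of $p$. The Markov brothers' inequality gives $|p'|\le d^2$ on $[-1,1]$, so some $k=O(\ln(2d/(\varepsilon\gamma)))$ ensures

$$|q(\pi t/2)-p(t)|\le\varepsilon\gamma/2\qquad\text{for }|t|\le1/2 .$$

Write $q(\vartheta)$ as $\sum_{r=1}^Da_r\sin r\vartheta$ or as $\sum_{r=0}^Da_r\cos r\vartheta$, according to its parity. A discrete Fourier transform finds the coefficients in time $\tilde O(d^2)$. Let $\nu$ put mass $a_r$ at $\pi r/2$, and let $\tau=\pi D/2$. Then $\alpha$ is evaluated by table lookup, and one block in (12) is within relative error $\varepsilon/2$ of $p(A)b$.

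For $r_0\ge1$, the sum $\sum_{r=r_0}^Da_re^{\mathrm ir\vartheta}$ equals $2$ or $2\mathrm i$ times the convolution of $q$ with $\sum_{r=r_0}^De^{\mathrm ir\vartheta}$. This kernel is bounded by $\min\{D,\pi/|\vartheta|\}$ on $[-\pi,\pi]$, so its normalized $L^1$ norm is at most $1+\ln D$. In the even case we also have $|a_0|\le1$. Hence $\alpha(t)$ and all the integrals in (11) are bounded by $\Gamma=3+2\ln D$ in absolute value.

After dividing $\nu$ by $\Gamma\|b\|$, (3) holds with $F=\max\{1,2\tau^2\|A\|_F^2\}$, and the relevant block has norm at least $\gamma/(2\Gamma)$. Theorem 4.2 with error $\varepsilon/2$ and (1) complete the proof. ∎

## 6 Lower Bounds

**Theorem 6.1.** *Let $k\ge2$ be a power of two, $\kappa^2=27k$, $\Phi\ge64$ and $0<\varepsilon\le1/200$. Consider least squares instances with*

$$\sigma=\tfrac13,\quad\|A\|\le2,\quad\|A\|_F=\kappa\sigma,\quad\|b\|=1,\quad R=3,\quad R^2/\|x\|^2\le\Phi .$$

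*Suppose an algorithm with access to $\mathrm{SQ}(A)$, $\mathrm{SQ}(A^\top)$ and $\mathrm{SQ}(b)$ returns an $\varepsilon$-sample from $x=A^+b$ on every such instance. Then its worst-case and expected query complexities are, respectively,*

$$\Omega\Big(\frac{\kappa^4\Phi}{\varepsilon\ln(\kappa/\varepsilon)}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{\kappa^4\Phi\,\ln^2(1/\varepsilon)}{\ln(\kappa/\varepsilon)}\Big).$$

*Both bounds hold in dimension polynomial in $\kappa\Phi/\varepsilon$.*

For $\varepsilon\le1/\kappa$, the second bound is $\Omega(\kappa^4\Phi\ln(1/\varepsilon))$. A logarithmic factor in Theorem 5.1 is therefore necessary.

*Proof.* *The instance.* Let $\gamma=4/\sqrt\Phi\le1/2$, and let $\beta\in(0,1]$ be chosen below. For uniformly random $z\in\{0,1\}^{k/2}$, define $u\in\mathbb R^k$ by

$$u_j=\frac{\gamma\beta z_j}{\sqrt k}\quad(j\le k/2),\qquad u_j=\frac\gamma{\sqrt k}\quad(j>k/2).$$

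Then $\gamma/\sqrt2\le\|u\|\le\gamma$. Let $H$ be an orthogonal Hadamard matrix, with entries $\pm k^{-1/2}$, and let $y=H^\top u$. Define $\mu_i\in(-1,1)$ by $\mu_i/(1-\mu_i^2)=y_i$. The map $y_i\mapsto\mu_i$ is odd and $1$-Lipschitz. Therefore $\|\mu\|\le1/2$, and flipping one bit of $z$ changes each $\mu_i$ by at most $\gamma\beta/k$.

Given $z$, let $W\in\{\pm1\}^{M\times k}$ have independent entries with mean $\mu_i$ in column $i$. Set

$$A=\begin{pmatrix}W/\sqrt M&0\\H&-I\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf 1/\sqrt M\\0\end{pmatrix}.$$

The absolute values of all entries are fixed, so only entry queries to $W$ carry information. Also $\|A\|_F^2=3k$ and $\|b\|=1$.

*The solution.* When $W$ has full column rank, $x=(\hat y,H\hat y)$ with $\hat y=(W^\top W)^{-1}W^\top\mathbf 1$. The matrix

$$\Sigma=\mathbb E[W^\top W/M]=\operatorname{diag}(1-\mu_i^2)+\mu\mu^\top$$

has spectrum in $[3/4,5/4]$. It satisfies $\Sigma y=(1+\langle\mu,y\rangle)\mu$, where $0\le\langle\mu,y\rangle\le1/4$. Moreover,

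$$\mathbb E\|W^\top W/M-\Sigma\|_F^2\le k^2/M,\qquad\mathbb E\|W^\top\mathbf 1/M-\mu\|^2\le k/M .$$

By Markov's inequality, some $M=\mathrm{poly}(k/(\gamma\varepsilon))$ ensures the following for every $z$, with probability at least $1-\varepsilon$. The spectrum of $W^\top W/M$ lies in $[1/2,2]$, and $x$ is within relative error $\varepsilon$ of $(y,u)/(1+\langle\mu,y\rangle)$.

On this event the instance meets the hypotheses. Indeed $\|A\|\le2$, and $\|x\|\ge3\gamma/4$ gives $R^2/\|x\|^2\le\Phi$. All singular values exceed $1/3$, because for any $a,a'\in\mathbb R^k$,

$$\|a\|^2+\|a'\|^2\le3\|a\|^2+2\|Ha-a'\|^2\le6\|A(a,a')\|^2 .$$

*What a sampler must distinguish.* Fix a budget $q$, and suppose the algorithm exceeds it with probability at most $\zeta$ on every valid instance. For $c\in\{0,1\}$, let $S_c$ be the probability that it stops within the budget and returns a coordinate $j\le k/2$ of the second block with $z_j=c$. This probability is over $z$, $W$ and the algorithm.

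Under $\mathcal D_{(y,u)}$, such a coordinate has probability zero if $z_j=0$, and at least $\beta^2/(2k)$ if $z_j=1$. An invalid $W$, the approximation (1), and the sampling error each account for at most $\varepsilon$. Hence

$$S_0\le3\varepsilon,\qquad S_1\ge\beta^2/8-3\varepsilon-\zeta. \tag{14}$$

*Change of measure.* Choose $j$ uniformly from $[k/2]$, set $z_j=c$, draw the other bits uniformly, and run the algorithm for at most $q$ queries. Let $\mathbb P_c$ be the joint law of $j$, the other bits, the algorithm's randomness and the transcript. If $\mathcal E$ is the event that coordinate $j$ of the second block is returned, then $\mathbb P_c(\mathcal E)=4S_c/k$.

Each newly read entry of $W$ multiplies the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ by a positive factor $1+\chi$. Under $\mathbb P_0$, $\chi$ has conditional mean zero and $|\chi|\le h$, where $h=2\gamma\beta/k$. For $r>1$, Hoeffding's lemma bounds the conditional mean of $(1+\chi)^r\le e^{r\chi}$ by $e^{r^2h^2/2}$. Hölder's inequality now gives

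$$\mathbb P_1(\mathcal E)\le\mathbb P_0(\mathcal E)^{1-1/r}\,e^{qrh^2/2}.$$

Let $p_0=12\varepsilon/k\ge\mathbb P_0(\mathcal E)$, and suppose $S_1\ge3\varepsilon e^D$ for some $D>0$. Then $\mathbb P_1(\mathcal E)\ge p_0e^D$, so

$$D\le\frac{\ln(1/p_0)}r+\frac{qrh^2}2 .$$

Take $r=2\ln(1/p_0)/D$, which is at least $2$ because $p_0e^D\le1$. We obtain

$$q\ge\frac{D^2k^2}{8\gamma^2\beta^2\ln(1/p_0)}. \tag{15}$$

For the worst-case bound, take $\zeta=0$ and $\beta^2=96\varepsilon$. Then (14) gives $S_1\ge9\varepsilon$, so (15) applies with $D=1$.

For the expected bound, let $q$ be $32$ times the expected query complexity, so that $\zeta\le1/32$, and take $\beta=1$. Then $S_1\ge1/16$, so (15) applies with $D=\ln(1/(48\varepsilon))=\Omega(\ln(1/\varepsilon))$.

Substituting $k=\kappa^2/27$ and $\gamma^2=16/\Phi$ proves both claims. ∎

## A Remaining Proofs

### A.1 Proof of Lemma 4.1

Let $T=\lceil1/\delta\rceil$ and $\ell=\ln(4T^2)$. Run two independent walks from zero in lockstep, using the signs as increments. *Retire* a walk $S$ at the first $t\ge1$ with $S_t^2\ge2\ell t$. Reject as soon as an unretired walk returns to zero. Otherwise accept when both walks have retired or $T$ steps have passed.

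For the analysis, continue both walks to time $T$. Let $\mathcal A_t$ be the event that neither visits zero during steps $1,\dots,t$. By the ballot theorem, conditionally on $S_t$, one walk avoids zero with probability $|S_t|/t$. Therefore

$$\mu^2\le\Pr(\mathcal A_t)=\Big(\frac{\mathbb E|S_t|}t\Big)^2\le\frac{\mathbb ES_t^2}{t^2}\le\mu^2+\frac1t. \tag{16}$$

Let $\mathcal R$ be the event that some walk retires and then visits zero by time $T$. A path ending at zero after $r$ steps has probability $(1-\mu^2)^{r/2}2^{-r}\le2^{-r}$. Stop each path at its first zero after retirement. This shows that one walk retires and then visits zero by time $T$ with probability at most that of an unbiased walk retiring by time $T$. Hoeffding's inequality bounds the latter by $2Te^{-\ell}$. Hence $\Pr(\mathcal R)\le4Te^{-\ell}=1/T$.

Outside $\mathcal R$, the procedure accepts exactly on $\mathcal A_T$. By (16), its acceptance probability is within $2/T\le2\delta$ of $\mu^2$.

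If the procedure is still running after step $t$, then $\mathcal A_t$ or $\mathcal R$ holds. This has probability at most $\mu^2+1/t+1/T$. If $\mu\ne0$ and $t\ge8\ell/\mu^2$, Hoeffding's inequality shows that each walk is unretired with probability at most $e^{-\ell}$, so the procedure is still running with probability at most $1/T$. Summing over $t<T$, the expected number of steps is at most

$$1+8\ell+(1+\ln T)+1=O(\ln(1/\delta)).$$

Each step uses at most two signs. ∎
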